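# Simulating a Hyperplane with Stochastic Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a decision tree with stochastic linear classifiers must be in order to simulate one ordinary linear classifier. We determine the answer up to a constant factor in the exponent, jointly in the dimension $d$, the margin $\gamma$ and the error. For constant error and $d\ge3$ the optimal size is $\exp\big(\Theta(d^2\ln^2(1+\frac1{d\gamma}))\big)$. In fixed dimension this is quasi-polynomial in $1/\gamma$, whereas the known construction is exponential. Top-down learning needs exponential size under every splitting criterion.

## 1. Introduction

Jurgenson and Mansour (2018) introduced decision trees whose internal nodes hold *stochastic linear classifiers*. A node with weight vector $w$ sends a unit vector $x$ to one child with probability $(1+w\cdot x)/2$, and otherwise to the other. The randomness makes it possible to optimize the Gini index efficiently, but it also makes each node weak. On data separated with margin $\gamma$, even the separating vector may be right with probability only $(1+\gamma)/2$.

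Their Theorem 5.1 shows that a tree can recover the lost accuracy. It repeats the separating vector $O(\gamma^{-2}\ln(1/\epsilon))$ times along every path and takes a majority vote, which gives error $\epsilon$. This *majority tree* has modest depth, but it has $(1/\epsilon)^{\Theta(1/\gamma^2)}$ leaves, and the cost of building and storing a tree is governed by its size. Their learning guarantee (Theorem 6.4) asks for $\exp(O(\gamma^{-2}\epsilon^{-2}))$ nodes.

It is natural to ask how small the tree can be. One might expect that a known hyperplane is best tested by querying its normal vector. This turns out to be far from true.

**Our Contributions:**

1. We find the optimal size, up to a constant factor in the exponent, as a function of all three parameters (Theorem 4.1). For constant error, it is polynomial in $1/\gamma$ in the plane and $\exp(\Theta(\ln^2(1/\gamma)))$ in each fixed dimension $d\ge3$. The majority tree becomes optimal only when $d$ reaches order $1/\gamma$.

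2. For small margins, a hyperplane is as hard as any concept. One tree, of size polynomial in the optimum for a hyperplane, computes *every* labeling whose classes are $2\gamma$ apart, with only the leaf labels changing (Theorem 4.2).

3. Top-down learning misses the small trees. For a hyperplane under the uniform distribution in fixed dimension $d\ge3$, it needs $\exp(\Omega(\epsilon^{-2}))$ leaves, while the optimum is $\exp(\Theta(\ln^2(1/\epsilon)))$ (Corollary 7.1).

The small trees use weight vectors close to the *input*, which may be almost orthogonal to the separating vector. Such a node is nearly deterministic and so contributes little branching, yet it remains informative about the input.

Sections 3 and 4 give the model and the main theorems. Section 5 builds the trees, Section 6 derives the lower bound, and Section 7 treats top-down learning. The technical proofs are in the appendices.

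## 2. Related Work

The majority tree of Jurgenson and Mansour (2018) is the best earlier bound we know for this problem, and we know of no earlier lower bound for arbitrary trees in their model. Their learning guarantee builds on the boosting analysis of Kearns and Mansour (1999).

The closest technical work concerns bandits. Lumbreras and Tomamichel (2024) obtain regret $O(d^4\log^3 n)$ over $n$ rounds for linear bandits on the sphere whose subgaussian noise vanishes near the unknown vector. Lumbreras, Terekhov and Tomamichel (2024) treat measurements of a pure qubit, which is our query model with $d=3$, and prove regret bounds $O(\log^2n)$ and $\Omega(\log n)$.

We take two ideas from these works: querying symmetric perturbations of the current estimate, and regarding each query as an estimator in the lower bound. They do not consider tree size. Inserting a bound of order $\log^2 n$ into our counting lemma would give the exponent $\ln^3(1/\gamma)$ for $d=3$, while the correct exponent is $\ln^2(1/\gamma)$.

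Our error correction follows the backtracking search of Feige et al. (1994). Lemma 6.4 is a small-ball variant of the van Trees inequality (see Gill and Levit, 1995), and its Fisher information bound is of the kind proved for qubits by Gill and Massar (2000).

## 3. Model

Inputs are unit vectors in $\mathbb R^d$. For $\|w\|\le1$, the stochastic linear classifier $h_w$ outputs $1$ with probability $(1+w\cdot x)/2$ and $0$ otherwise. In a tree $T$, each internal node holds such a classifier and uses fresh randomness, and each leaf holds a label in $\{0,1\}$. The size $|T|$ is the number of leaves, and the root has depth $0$. As in the majority tree, the error on $x$ is the probability of reaching a leaf with the wrong label.

Fix a unit vector $w^*$, let $X_\gamma=\{x:\|x\|=1,\ |w^*\cdot x|\ge\gamma\}$, and give $x$ the label $1$ exactly when $w^*\cdot x>0$.

**Definition 3.1** *$S_d(\gamma,\epsilon)$ is the least size of a tree whose error is at most $\epsilon$ on every $x\in X_\gamma$.*

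Throughout, $0<\gamma\le1/4$, $0<\epsilon\le1/3$ and $L=\ln(1/\epsilon)$. Implied constants are absolute unless the dimension is said to be fixed.

**Weak hypotheses** Under a distribution on labeled inputs, the best $h_w$ has error $\frac12(1-\|E[(2y-1)x]\|)$. So advantage $\gamma/2$ is available under every distribution exactly when the convex hull of the points $(2y-1)x$ is at distance at least $\gamma$ from the origin. This is the same as separability with margin $\gamma$, an instance of a standard duality (see Shalev-Shwartz and Singer, 2010). Our setting is therefore exactly that of the Weak Stochastic Hypothesis Assumption of Jurgenson and Mansour for this class.

## 4. The Optimal Size

**Theorem 4.1** *For every $d\ge3$,*
$$\ln S_d(\gamma,\epsilon)=\Theta(\Psi),\qquad \Psi=d^2\ln^2\Big(1+\frac{\sqrt L}{d\gamma}\Big)+dL\ln\Big(1+\frac1{d\gamma^2}\Big).$$
*In the plane, $\ln S_2(\gamma,\epsilon)=\Theta(L\ln(1/\gamma))$. For $\epsilon\le2^{-8}$, the lower bounds hold even for the average error under one fixed distribution on $X_\gamma$.*

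Sections 5 and 6 prove the case $d\ge3$, and Appendix D proves the planar case.

For constant $\epsilon$ the first term of $\Psi$ dominates, because $d\ln(1+dy^2)\le d^2\ln(1+y^2)\le4d^2\ln^2(1+y)$ for $y\ge0$. In general $\Psi\le2L/\gamma^2$, and $\Psi$ is of this order exactly when $d=\Omega(\min\{\sqrt L/\gamma,\ 1/\gamma^2\})$. That is the range in which the majority tree is optimal up to a polynomial.

The next theorem requires no linear separability.

**Theorem 4.2** *For every $d\ge2$ there is a tree of size $\exp\big(O(d^2\ln^2(1/\gamma)+dL\ln(1/\gamma))\big)$ with the following property. Let $X$ be any labeled set of unit vectors in which points of opposite labels are at distance at least $2\gamma$. Then the leaves can be labeled so that the error is at most $\epsilon$ on every $x\in X$.*

For $d\ge3$ and $\gamma\le d^{-2}$ this exponent is $O(\Psi)$, so the tree has size $S_d(\gamma,\epsilon)^{O(1)}$.

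## 5. Building a Small Tree

We describe trees as deterministic procedures that adaptively *query* weight vectors. The answer $0$ is called a *miss*. When $w$ and $x$ are unit vectors,
$$\Pr[\text{miss}]=\frac{1-w\cdot x}{2}=\frac{\|w-x\|^2}{4}.\tag{1}$$
A procedure that sees few misses is a small tree, even if it makes many queries.

**Lemma 5.1** *Let $0<r\le1$. If every root-to-leaf path has at most $K$ misses and at most $K/r^2$ queries, then $|T|\le(e/r^2)^K$.*

**Proof** Pad each path with ones to length $n=\lfloor K/r^2\rfloor$. Distinct leaves give distinct strings, so $r^{2K}|T|\le\sum_{j\le K}\binom njr^{2j}\le(1+r^2)^n\le e^K$. ■

**Algorithm** `Probe`**:** The parameters are orthonormal vectors $c,u_1,\dots,u_k$, a radius $0<\rho\le2$ and an integer $m$. We call $c$ the center. Put $a=\rho/2$, and query each of
$$w_0=c,\qquad w_{\pm i}=\sqrt{1-a^2}\,c\pm a\,u_i\quad(1\le i\le k)$$
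$m$ times, for a total of $n=(2k+1)m$ queries. *Abort* as soon as the number of misses exceeds $2\rho^2n$. If this does not happen, let $\hat p_j$ be the fraction of misses of $w_j$ and return
$$\hat x=(1-2\hat p_0)\,c+\sum_{i=1}^k\frac{\hat p_{-i}-\hat p_i}{a}\,u_i .$$

**Lemma 5.2** *Let $\Pi$ be the orthogonal projection onto the span of $c,u_1,\dots,u_k$, and let $0<\alpha\le\rho$. For every unit vector $x$:*

1. *If $\|x-c\|\le\rho$, then* `Probe` *aborts with probability at most $e^{-\rho^2m/3}$.*
2. *The probability that it does not abort and $\|\hat x-\Pi x\|>\alpha$ is at most $5^{k+1}e^{-\alpha^2m/600}$.*

The proof is in Appendix A. The second part does not assume that $c$ is close to $x$, and this lets the next algorithm recover from mistakes.

**Algorithm** `Locate`**:** Given $0<r\le1$ and $\epsilon$, set
$$\rho_j=\max\{2^{1-j},r/3\},\qquad J=\lceil\log_2(6/r)\rceil,\qquad R=\lceil2J+L/d\rceil .$$
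Keep a stack of unit vectors $c_0,c_1,\dots$, initially holding an arbitrary $c_0$. Perform $R$ rounds of the following steps.

1. Let $c_j$ be the top entry. Run `Probe` with center $c_j$, an orthonormal basis of $c_j^\perp$, radius $\rho_j$ and $m=\lceil10^5d/\rho_j^2\rceil$.
2. If it aborts, pop $c_j$. (This cannot happen for $j=0$, since $\rho_0=2$.) Otherwise push a unit vector nearest to $\hat x$.

Finally, consider the entries of index at least $J$. Return one that is within $2r/3$ of more than half of them, or return $c_0$ if there is none.

**Lemma 5.3** *For every unit vector $x$,* `Locate` *returns $c$ with $\|x-c\|\le r$ with probability at least $1-\epsilon$. For some $K=O(d^2\ln(2/r)+dL)$, every path has at most $K$ misses and $K/r^2$ queries.*

The proof is in Appendix B.

**Proof of Theorem 4.2** Run `Locate` with $r=\gamma/2$. All points of $X$ within $r$ of the output have the same label. Assign that label to the leaf, choosing arbitrarily if there are no such points. Lemmas 5.1 and 5.3 give the size and the error. ■

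For a hyperplane, it is better to stop locating earlier and then measure only the relevant direction.

**Proof of the upper bound in Theorem 4.1** Let $r=\gamma\max\{\sqrt d,\ d/\sqrt L\}$.

If $r>1$, then one of $\sqrt L/(d\gamma)$ and $1/(d\gamma^2)$ is below $1$. Hence $\Psi\ge L/(4\gamma^2)$, and the majority tree suffices.

Suppose $r\le1$. Run `Locate` with accuracy $r$ and error $\epsilon/2$, obtaining $c$. Choose a unit vector $u\perp c$ with $w^*\in\mathrm{span}(c,u)$. Run `Probe` on $c,u$ with radius $r$ and $m=\lceil2400\gamma^{-2}\ln(52/\epsilon)\rceil$. Predict by the sign of $w^*\cdot\hat x$, or arbitrarily after an abort. Since $w^*\cdot\Pi x=w^*\cdot x$, Lemma 5.2 with $\alpha=\gamma/2$ bounds the total error by $\epsilon/2+26e^{-\gamma^2m/2400}\le\epsilon$.

The last probe makes $O(L/\gamma^2)$ queries and sees $O(Lr^2/\gamma^2)=O(d^2+dL)$ misses. Lemma 5.1 gives
$$\ln|T|=O\big(d^2\ln^2(2/r)+dL\ln(2/r)\big).$$
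This is $O(\Psi)$, because $\ln(2/r)\le\ln(1+r^{-2})\le2\ln(1+r^{-1})$, while $r^{-1}\le\sqrt L/(d\gamma)$ and $r^{-2}\le1/(d\gamma^2)$. ■

## 6. Bounding the Size from Below

We run the tree on a point $x_0$ strictly *inside* the unit ball. This is not a legal input, but it defines a distribution on the leaves, whose entropy is at most $\ln|T|$. We show that the path of $x_0$ is long and that its steps cannot be too predictable.

Call an internal node *$p$-balanced* if it sends $x_0$ to each child with probability at least $p$.

**Lemma 6.1** *For any random $x_0$ in the unit ball and any numbers $p_t\in(0,1/2]$,*
$$\ln|T|\ge\sum_{t\ge0}\Pr[\text{the path visits a $p_t$-balanced node at depth }t]\cdot p_t\ln(1/p_t).$$

**Proof** For fixed $x_0$, the chain rule expresses the entropy of the leaf as the expected sum of the entropies of the decisions on the path. A $p$-balanced decision has entropy at least $p\ln(1/p)$. Now average over $x_0$. ■

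Let $\mu$ be a distribution on unit vectors and let $\|x_0\|<1$. Say that $(\mu,x_0)$ is *$B$-confusing* if the two classes of $X_\gamma$ have equal $\mu$-mass, at least $1/24$ each, and
$$E_{x\sim\mu}\,\mathrm{KL}\big(h_w(x_0)\,\|\,h_w(x)\big)\le B\qquad\text{for all }\|w\|\le1 .$$
Write $\bar\mu$ for $\mu$ conditioned on $X_\gamma$. Appendix C proves the next three lemmas.

**Lemma 6.2** *Let $(\mu,x_0)$ be $B$-confusing, and let $T$ have error at most $\eta<1/32$ under $\bar\mu$. For every integer $0\le t<\ln(1/(32\eta))/(96B)$, the path of $x_0$ visits an internal node at depth $t$ with probability at least $1/2$.*

**Lemma 6.3** *Let $z$ be a unit vector, and let $U\subseteq z^\perp$ be a subspace of dimension $m\ge2$ containing $w^*$. Suppose $\sigma=\gamma\sqrt{2m}<1$. Put $x_0=\sqrt{1-\sigma^2}\,z$, and let $\mu_{z,U}$ be the law of $x_0+\sigma\theta$, with $\theta$ uniform on the unit sphere of $U$. Then $(\mu_{z,U},x_0)$ is $4\gamma^2$-confusing.*

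**Lemma 6.4** *Let $d\ge3$ and $0<\kappa<1$. Let $x_0=\kappa z$, with $z$ uniform on the unit sphere of $(w^*)^\perp$, and put $p_t=2^{-15}/(1+t/d^2)$. In any tree and for any $t$, the probability of visiting an internal node at depth $t$ that is not $p_t$-balanced is at most $1/8$.*

**Proof of the lower bound in Theorem 4.1** We may assume $\epsilon\le2^{-8}$. Indeed, a majority of constantly many runs reduces worst-case error $1/3$ to $2^{-8}$ and raises the size to a constant power, and $\Psi$ increases with $L$.

We define one distribution for each term of $\Psi$.

- For $D_1$, choose a uniformly random orthonormal pair $z,z'$ in $(w^*)^\perp$, and sample from $\bar\mu_{z,U}$ with $U=\mathrm{span}(w^*,z')$.
- Let $D_2=\bar\mu_{z,U}$ for one fixed $z$ and $U$, with $m=\min\{d-1,\lfloor1/(4\gamma^2)\rfloor\}\ge2$.

Let $T$ have error at most $\epsilon$ under $(D_1+D_2)/2$, hence at most $2\epsilon$ under each. Put $n_0=L/(3072\gamma^2)$. Since $\ln(1/(128\epsilon))\ge L/8$, Lemma 6.2 with $\eta=4\epsilon$ and $B=4\gamma^2$ covers all integers $0\le t<n_0$.

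*The first term.* By Markov's inequality, with probability at least $1/2$ over $(z,z')$ the error under $\bar\mu_{z,U}$ is at most $4\epsilon$. So for $t<n_0$, the path of $x_0=\sqrt{1-4\gamma^2}\,z$ visits an internal node at depth $t$ with probability at least $1/4$. By Lemma 6.4, it visits a $p_t$-balanced one with probability at least $1/8$.

Let $y=n_0/d^2$. As $p_t\ln(1/p_t)$ decreases in $t$, Lemma 6.1 gives
$$\ln|T|\ge2^{-18}\int_0^{n_0}\frac{1+\ln(1+t/d^2)}{1+t/d^2}\,dt=2^{-18}d^2\Big(\ln(1+y)+\tfrac12\ln^2(1+y)\Big).$$
The bracket is at least $\frac12\ln^2(1+\sqrt y)$: use its first summand if $y\le1$ and its second if $y\ge1$. Since $\ln(1+cv)\ge c\ln(1+v)$ for $0\le c\le1$, we obtain
$$\ln|T|=\Omega\Big(d^2\ln^2\Big(1+\frac{\sqrt L}{d\gamma}\Big)\Big).\tag{2}$$

*The second term.* For the point $x_0$ belonging to $D_2$, every internal node is $\sigma^2/4$-balanced, because $(1-\sqrt{1-\sigma^2})/2\ge\sigma^2/4$. Lemmas 6.1 and 6.2 give
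$$\ln|T|\ge\frac{n_0}2\cdot\frac{\sigma^2}4\ln\frac4{\sigma^2}=\Omega\Big(mL\ln\frac2{m\gamma^2}\Big).$$
If $m=d-1$, then $d\gamma^2\le1$ and this is $\Omega(dL\ln(1+1/(d\gamma^2)))$. Otherwise $m=\Theta(\gamma^{-2})$ and the bound is $\Omega(L/\gamma^2)$, which suffices because $\ln(1+v)\le v$. ■

## 7. Top-Down Learning

The top-down algorithm splits a leaf by the classifier that minimizes the weighted average of $G(\text{purity})$ over the two children. Here the purity of a node is the conditional probability of label $1$, and $G$ is a strictly concave splitting criterion, such as the Gini index or the entropy.

In their single-hyperplane experiment, Jurgenson and Mansour observed that the chosen vectors stay close to the target. Under symmetry this holds exactly, and it forces the tree to be large.

**Theorem 7.1** *Suppose that $\xi=w^*\cdot x$ is symmetrically distributed, $0<|\xi|<1$ almost surely, and $E[x\mid\xi]=\xi w^*$. For every strictly concave $G$, the top-down algorithm run on this distribution places $\pm w^*$ in every internal node. Every tree whose weight vectors are multiples of $w^*$ has error at least*
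$$\tfrac14E\big[(1-\xi^2)^{\log_2|T|}\big].$$

**Corollary 7.1** *For every strictly concave splitting criterion:*

1. *On the four points $\pm\gamma w^*\pm\sqrt{1-\gamma^2}\,z$, where $z\perp w^*$ is a unit vector, the top-down algorithm needs at least $(4\epsilon)^{-1/(2\gamma^2)}$ leaves to reach error $\epsilon$. The optimal tree has at most $(1/\gamma)^{O(L)}$.*
2. *Under the uniform distribution in fixed dimension $d\ge3$, as $\epsilon\to0$, it needs $\exp(\Omega(\epsilon^{-2}))$ leaves. The optimal tree has $\exp(\Theta(\ln^2(1/\epsilon)))$.*

Both are proved in Appendix E.

## 8. Conclusion

We determined the size needed to simulate a hyperplane with stochastic linear classifiers, up to a constant factor in the exponent. In high dimension, repeating the hyperplane is optimal in this sense. In low dimension it is much cheaper to locate the input first, although polynomial size is impossible for any fixed $d\ge3$.

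The bounds are asymptotic and our constants are large. The exact constant in the exponent remains open. It would also be interesting to know whether a local splitting rule that charges each node for the entropy of its decision can find trees of near-optimal size.

## Appendix A. Analysis of `Probe`

**Proof of Lemma 5.2** Draw all $n$ answers in advance. They are independent, and the algorithm aborts exactly when they contain more than $2\rho^2n$ misses. Every queried vector satisfies
$$\|w_j-c\|^2\le2-2\sqrt{1-a^2}\le2a^2\le\rho^2 .$$

If $\|x-c\|\le\rho$, then by (1) each miss probability is at most $\rho^2$. The Chernoff bound gives abort probability at most $e^{-\rho^2n/3}$, which proves part 1.

If $\|x-c\|>5\rho$, each miss probability is at least $4\rho^2$. The probability of not aborting is then at most $e^{-\rho^2n/2}$, which proves part 2 in this case.

It remains to consider $\|x-c\|\le5\rho$, where each miss probability is at most $9\rho^2$. By (1), $E[1-2\hat p_0]=c\cdot x$ and $E[\hat p_{-i}-\hat p_i]=a\,u_i\cdot x$. Hence $E\hat x=\Pi x$.

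Let $v=v_0c+\sum_iv_iu_i$ be a unit vector. Then $v\cdot(\hat x-\Pi x)$ is a sum of independent centered variables, each bounded in absolute value by $4/(\rho m)$. Its variance is at most
$$\frac{v_0^2}m+\sum_{i=1}^kv_i^2\,\frac{18\rho^2}{a^2m}\le\frac{72}m .$$
Bernstein's inequality and $\alpha\le\rho$ give
$$\Pr\big[v\cdot(\hat x-\Pi x)>\alpha/2\big]\le\exp\Big(-\frac{\alpha^2m/4}{144+4/3}\Big)\le e^{-\alpha^2m/600}.$$
The unit sphere of the span has a $\frac12$-net of at most $5^{k+1}$ points. If $\|\hat x-\Pi x\|>\alpha$, the displayed event occurs for some $v$ in the net. A union bound completes the proof. ■

## Appendix B. Analysis of `Locate`

This appendix proves Lemma 5.3.

**Algorithm correctness** Call an entry $c_j$ *good* if $\|x-c_j\|\le\rho_j$, and *bad* otherwise. Call a round *faulty* if its probe aborts although the top entry is good, or returns $\hat x$ with $\|\hat x-x\|>\rho_j/4$. By Lemma 5.2, given any history, a round is faulty with probability at most
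$$e^{-10^5d/3}+5^de^{-10^5d/9600}\le e^{-8d}.$$
Taking a union bound over sets of rounds, the probability that at least $R/4$ rounds are faulty is at most $2^Re^{-2dR}\le e^{-dR}\le\epsilon$. Assume that fewer are faulty.

Let $\Phi$ be the number of good entries minus the number of bad ones. Initially $\Phi=1$, and each round changes it by $\pm1$. A round that is not faulty either pops a bad entry, or pushes a vector whose distance from $x$ is at most $2\|\hat x-x\|\le\rho_j/2\le\rho_{j+1}$. In both cases $\Phi$ increases. So at the end $\Phi>R/2\ge J$.

The entries of index below $J$ contribute at most $J$ to $\Phi$. Good entries therefore form a strict majority among those of index at least $J$, where $\rho_j=r/3$. Each of these good entries qualifies as the output. Conversely, any entry that qualifies is within $2r/3$ of one of them, and so within $r$ of $x$.

**Complexity** On every sequence of answers, a round makes $n\le(2d-1)m=O(d^2/r^2)$ queries and sees at most $2\rho_j^2(2d-1)m+1=O(d^2)$ misses. There are $R=O(\ln(2/r)+L/d)$ rounds. ■

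## Appendix C. Proofs for the Lower Bound

### C.1. Paths are long

**Proof of Lemma 6.2** Cut the tree at depth $t$. Let $Q$ and $P_x$ be the laws of the final node on $x_0$ and on $x$. By the chain rule, $\mathrm{KL}(Q\|P_x)$ is a weighted sum of the divergences at the internal nodes of the cut tree. The weights are the probabilities that $x_0$ reaches those nodes. They do not depend on $x$, and they sum to at most $t$. Thus $E_\mu\mathrm{KL}(Q\|P_x)\le tB$.

Suppose the conclusion fails. Then for some label $y$, the set $A$ of leaves of $T$ with label $y$ and depth at most $t$ has $Q(A)\ge1/4$. Let $\bar P$ be the average of $P_x$ over $\mu$ conditioned on class $1-y$ of $X_\gamma$. The error bound gives $\bar P(A)\le2\eta$. By convexity and nonnegativity of the divergence, followed by data processing,
$$24tB\ge\mathrm{KL}(Q\|\bar P)\ge Q(A)\ln\frac1{\bar P(A)}-\ln2\ge\frac14\ln\frac1{32\eta}.$$
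This contradicts the bound on $t$. ■

### C.2. A confusing pair

**Proof of Lemma 6.3** Let $\theta_1=w^*\cdot\theta$. We have $E\theta_1^2=1/m$ and $E\theta_1^4\le3/m^2$, so the Paley–Zygmund inequality gives $\Pr[\theta_1^2\ge1/(2m)]\ge1/12$. Since $w^*\cdot x=\sigma\theta_1$ is symmetric, the two classes have equal mass, at least $1/24$ each.

The variable $1-\theta_1^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. With $\psi$ the digamma function,
$$E[-\ln(1-\theta_1^2)]=\psi(\tfrac m2)-\psi(\tfrac{m-1}2)\le\psi(\tfrac{m+1}2)-\psi(\tfrac{m-1}2)=\frac2{m-1}.$$
For $0\le\lambda\le1$, symmetry and convexity then give
$$E[-\ln(1+\lambda\theta_1)]=\tfrac12E[-\ln(1-\lambda^2\theta_1^2)]\le\frac{\lambda^2}{m-1}.\tag{3}$$

Fix $w$. Let $w_U$ be its projection on $U$, and let $q_b=\Pr[h_w(x_0)=b]>0$. As a function of $\theta$, the probability that $h_w(x_0+\sigma\theta)=b$ is distributed as $q_b(1+\lambda_b\theta_1)$, where $\lambda_b=\sigma\|w_U\|/(2q_b)$. This probability is nonnegative for every $\theta$, so $\lambda_b\le1$. By (3), the expected divergence is at most
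$$\frac{q_0\lambda_0^2+q_1\lambda_1^2}{m-1}=\frac{\sigma^2}{m-1}\cdot\frac{\|w_U\|^2}{1-(w\cdot x_0)^2}\le\frac{\sigma^2}{m-1}\le4\gamma^2 .$$
Here we used $\|w_U\|^2\le1-(w\cdot z)^2\le1-(w\cdot x_0)^2$. ■

### C.3. Early nodes are balanced

An unbalanced node must point close to $\pm z$. We show that the preceding answers carry too little information to find such a direction.

**Proof of Lemma 6.4** The point $z$ lies on a sphere of dimension $k=d-2\ge d/3$. Gradients and divergences are taken on this sphere, and $E$ is the average over it. Let $P_v(z)>0$ be the probability that $\kappa z$ reaches node $v$, and let $\mathcal I$ be the set of internal nodes at depth $t$.

For fixed $z$, the vector $\nabla\ln P_v$ evolves along the random path as a martingale starting at $0$. At a node with weight $w$, its increment has conditional second moment
$$\frac{\kappa^2\|\nabla(w\cdot z)\|^2}{1-\kappa^2(w\cdot z)^2}\le\frac{\kappa^2(1-(w\cdot z)^2)}{1-\kappa^2(w\cdot z)^2}\le1 .$$
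Hence $\sum_{v\in\mathcal I}\|\nabla P_v\|^2/P_v\le t$, and Cauchy–Schwarz gives
$$\sum_{v\in\mathcal I}\|\nabla P_v\|\le\sqrt t.\tag{4}$$

For $v\in\mathcal I$, choose a unit vector $a_v\perp w^*$ such that the projection of the weight of $v$ on $(w^*)^\perp$ is a multiple of $a_v$. Write $\tau=a_v\cdot z$ and $u=1-\tau^2$. Both children of $v$ have probability at least $(1-|\tau|)/2\ge u/4$.

For $\rho>0$, define the vector field
$$V_v=-\frac{\tau}{\sqrt{u+\rho^2}}\,\nabla\tau .$$
Since $\|\nabla\tau\|^2=u$ and $\Delta\tau=-k\tau$, we have $\|V_v\|\le1$ and
$$\begin{aligned}\operatorname{div}V_v&=\frac{k\rho^2+(k-1)u-u\rho^2-ku(u+\rho^2)}{(u+\rho^2)^{3/2}}\\&\ge\frac{k\rho^2}{(u+\rho^2)^{3/2}}-(k+1)\ \ge\ \frac k{3\rho}\mathbf 1\{u\le\rho^2\}-2k .\end{aligned}$$
Let $\beta$ be the probability of visiting some $v\in\mathcal I$ with $u\le\rho^2$. Multiply the last inequality by $P_v$, sum over $v$ and integrate by parts. By (4),
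$$\frac{k\beta}{3\rho}-2k\le\sum_{v\in\mathcal I}E[P_v\operatorname{div}V_v]=-\sum_{v\in\mathcal I}E[\nabla P_v\cdot V_v]\le\sqrt t .$$
The choice $\rho=1/(24(2+\sqrt t/k))$ gives $\beta\le1/8$. Finally, $(2+\sqrt t/k)^2\le(2+3\sqrt t/d)^2\le13(1+t/d^2)$, so $\rho^2/4\ge p_t$. ■

## Appendix D. The Planar Case

Here $d=2$, and the decision boundary consists of two points $\pm z$. The tree only has to find the distance of $x$ from one of them.

### D.1. Upper bound

For $c=\pm z$, let $p_c=\|x-c\|^2/4$. Then $p_z+p_{-z}=1$ and $4p_zp_{-z}=(w^*\cdot x)^2$, so both are at least $\gamma^2/4$.

Let $K=\lceil6\ln(8/\epsilon)\rceil$. Query each $c$ until it has $K$ misses or $\lceil8K/\gamma^2\rceil$ queries, and let $N_c$ be the number of queries made. By Chernoff bounds, except with probability $4e^{-K/6}\le\epsilon/2$,
$$\frac K{2p_c}\le N_c\le\frac{3K}{p_c}\qquad\text{for both }c.$$

Choose the $c$ with the larger $N_c$, and put $\rho=\min\{2,\sqrt{12K/N_c}\}$. On the event above, $\|x-c\|\le\rho$. Also $p_c\le6p_{-c}$, so $p_{-c}\ge1/7$ and
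$$\rho^2\le24p_c\le42\,(w^*\cdot x)^2 .$$
Run `Probe` on $c,w^*$ with radius $\rho$ and $m=\lceil38400\rho^{-2}\ln(52/\epsilon)\rceil$. By Lemma 5.2 with $\alpha=\rho/8$, it finds the sign of $w^*\cdot x$ except with probability $\epsilon/2$.

On every path $\rho\ge\gamma$, so there are $O(L)$ misses and $O(L/\gamma^2)$ queries. Lemma 5.1 gives $\ln|T|=O(L\ln(1/\gamma))$. ■

### D.2. Lower bound

As before, assume $\epsilon\le2^{-8}$. Let $\mu$ be the law of $x=z\cos\phi+w^*\sin\phi$, with $\phi$ uniform on $[-4\gamma,4\gamma]$, and let $x_0=(1-\gamma^2)z$. The two classes have equal mass, at least $1/4$ each. We claim that $(\mu,x_0)$ is $O(\gamma^2)$-confusing.

By joint convexity of the divergence, it suffices to consider unit vectors $w$. Let $q$ and $p$ be the miss probabilities of $w$ at $x_0$ and at $x$. The divergence is the sum of $f=q\ln(q/p)-q+p$ and the same expression for $-w$. Comparing both square roots with $\|w-z\|/2$ shows that $|\sqrt p-\sqrt q|\le3\gamma$.

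- If $\sqrt q\ge6\gamma$, then $\sqrt p\ge\sqrt q/2$, and $f\le(q-p)^2/p\le81\gamma^2$.
- Otherwise $f\le36\gamma^2\max\{0,\ln(36\gamma^2/p)\}+81\gamma^2$. The event $\sqrt p\le\lambda\gamma$ confines $x$ to an arc of length at most $2\pi\lambda\gamma$, so it has probability at most $\lambda$. Hence $Ef=O(\gamma^2)$.

This proves the claim. If $T$ has error at most $\epsilon$ under $\bar\mu$, Lemma 6.2 applies at $\Omega(L/\gamma^2)$ depths. Every internal node is $\gamma^2/2$-balanced at $x_0$, so Lemma 6.1 gives $\ln|T|=\Omega(L\ln(1/\gamma))$. ■

## Appendix E. Proofs for Top-Down Learning

**Proof of Theorem 7.1** Consider a leaf all of whose ancestors hold $\pm w^*$. The probability of reaching it is a positive function of $\xi$. So both labels occur there, and $E[x\mid\xi]=\xi w^*$ still holds.

For a candidate $w$ with $\lambda=w\cdot w^*$, it follows that $\Pr[h_w(x)=1\mid\xi]=(1+\lambda\xi)/2$. Jointly with the label, $h_w$ is thus distributed as $h_{w^*}$ flipped independently with probability $(1-\lambda)/2$.

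The two children under $w^*$ have different purities, since $h_{w^*}=1$ has probability above $1/2$ on one class and below $1/2$ on the other. If $|\lambda|<1$, each child under $w$ is a proper mixture of these two children, and strict concavity makes the split strictly worse. Hence $w=\pm w^*$, and the first claim follows by induction.

For the second claim, condition on $|\xi|$. Let $P_0$ and $P_1$ be the laws of the leaf under the two labels, which are equally likely. By Cauchy–Schwarz, the error is at least
$$\frac12\sum_l\min\{P_0(l),P_1(l)\}\ge\frac14\Big(\sum_l\sqrt{P_0(l)P_1(l)}\Big)^2 .$$
A leaf $l$ of depth $n_l$ has $\sqrt{P_0(l)P_1(l)}\ge2^{-n_l}(1-\xi^2)^{n_l/2}$. The numbers $2^{-n_l}$ form a probability distribution whose entropy in bits is $\sum_l2^{-n_l}n_l\le\log_2|T|$. By Jensen's inequality, the sum in parentheses is at least $(1-\xi^2)^{(\log_2|T|)/2}$. Averaging over $|\xi|$ completes the proof. ■

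**Proof of Corollary 7.1** In part 1, Theorem 7.1 gives $4\epsilon\ge(1-\gamma^2)^{\log_2|T|}\ge|T|^{-2\gamma^2}$. The four points lie in a plane, so the planar case of Theorem 4.1 bounds the optimum.

In part 2, let $n=\log_2|T|\ge1$. The event $\xi^2\le1/(2n)$ has probability $\Omega(n^{-1/2})$, and on it $(1-\xi^2)^n\ge1/2$. Theorem 7.1 therefore gives $n=\Omega(\epsilon^{-2})$ for the top-down tree.

For the upper bound on the optimum, choose $\gamma=\Theta(\epsilon)$ so that $X_\gamma$ has mass at least $1-\epsilon/2$, and apply Theorem 4.1 with error $\epsilon/2$.

For the lower bound on the optimum, take $\gamma=\sqrt\epsilon$ and consider $D_1$ from Section 6. It is invariant under orthogonal maps fixing $w^*$, and under it $\xi/\gamma$ has an absolutely continuous law that does not depend on $\gamma$. So outside a set of $D_1$-mass $2^{-8}$, its density with respect to the uniform distribution is $O(1/\gamma)$.

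A tree with uniform error $\epsilon$ thus has error at most $2^{-8}+O(\sqrt\epsilon)\le2^{-7}$ under $D_1$, once $\epsilon$ is small. The derivation of (2) used only the error under $D_1$, so it applies with $L=8\ln2$. It gives $\ln|T|=\Omega(\ln^2(1/\gamma))=\Omega(\ln^2(1/\epsilon))$. ■
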